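# THE MAXIMAL ORDER OF CONVERGENCE FOR A GIVEN NUMBER OF LINEAR SOLVES IN HIGH-DIMENSIONAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider minimization algorithms that reach the Hessian only through matrix-vector products and solutions of linear systems, in dimension at least a fixed multiple of the number of these operations. With $m$ factorized matrices and $k$ solves, the maximal order of convergence is shown to be the largest product $(k_1+1)\cdots(k_m+1)$ with $k_1+\dots+k_m\le k$. Thus, in this model, Newton's method has the best order per solve, and Newton's method with frozen Hessians has the best order for every budget. The bound holds for randomized algorithms with memory, with high probability on an explicit family of strongly convex quartics, even if everything except the quadratic term is known. A coupled linear system that contains the Hessian $q$ times can also at most double the order, provided the dimension exceeds a fixed multiple of $q^4$ as well.

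AMS Mathematics Subject Classification: 90C25, 49M15, 65Y20.

Key words and phrases: Newton's method, maximal order, linear solves, Kronecker product, lower bounds.

## 1. Introduction

Higher order variants of Newton's method are designed to reduce the number of iterations. Jarratt [10] gave a fourth order scheme, and Weerakoon and Fernando [14] obtained a third order scheme from the trapezoidal rule. Chakraborty and Panda [5] used the trapezoidal rule for minimizing $f:\mathbb R^s\to\mathbb R$ and proved the cubic convergence of
$$z=x-[\nabla^2f(x)]^{-1}\nabla f(x),\qquad x^+=x-2[\nabla^2f(x)+\nabla^2f(z)]^{-1}\nabla f(x). \tag{1}$$
They suggested looking for higher orders and for other approximations of the mean Hessian. In many variables, however, the expensive part of a step is usually the linear system. Scheme (1) solves two systems, and two Newton steps already have order four. This raises the question whether any choice of matrices and right-hand sides can do better than Newton's method with the same number of linear systems.

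The classical theory of optimal order counts evaluations. Kung and Traub [11] conjectured a bound for scalar equations, which has been proved by Colbrook [6], and Castro Marín [4] has obtained bounds for systems. Arjevani, Shamir and Shiff [1] have proved lower bounds for second order oracles, including a doubly logarithmic term, and Zhang et al. [16] have treated oracles whose Hessians are refreshed only occasionally. Linear algebra is free in all these models. On the algorithmic side, Traub [13] and Shamanskii [12] reused one factorization for several steps, and Brent [3] studied the efficiency of such reuse. Esparza, Kiefer and Luttenberger [7] described, in terms of trees, which terms of the solution series are captured by each Newton iterate. To our knowledge, no earlier result bounds the order of arbitrary algorithms by their number of solves.

In this paper such a bound is proved, and it is sharp. The algorithm is told everything about the objective except the matrix $H$ of its quadratic term. It may multiply vectors by $H$ and solve systems with $H+M$, for any matrices $M$ it likes. Suppose it uses $m$ such matrices, $k$ solves and $n$ operations in all, and that $s\ge Cn$ for an absolute constant $C$. We show that for a random $H$, with probability at least $1-\eta$, its error is at least
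$$\Big(\tfrac14(\eta/s)^{72(n+1)}\,h\Big)^{P(m,k)},\qquad P(m,k)=\max_{k_1+\dots+k_m\le k}\ \prod_{i=1}^m(k_i+1). \tag{2}$$
Here $h\le1/8$ is the norm of the initial gradient and the $k_i$ are nonnegative integers. The Traub–Shamanskii scheme has error at most $(3h)^{P(m,k)}$.

Two general ideas in the proof are borrowed. The order of a method is tested against problems that give the same information, as in Woźniakowski [15]. Randomized queries are handled through the conditional law of a random matrix, as done by Braverman et al. [2] for matrix-vector products. The new difficulty is that a solve discloses $H$ along a direction which depends on $H$ itself. We show that the conditional density is still the modulus of a polynomial. We then show that, along rank-one perturbations of $H$, the minimizer bends away from everything that a linear system can return.

Section 2 describes the model. Section 3 contains the analysis, ending with the main result, Theorem 3.7. Consequences and comparisons are given in Section 4, with tables in the Appendix.

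## 2. Formulating the multivariate optimization problem

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. Consider
$$\min_{x\in\mathbb R^s}\ f_H(x)=\langle g,x\rangle+\tfrac12\langle Hx,x\rangle+\sum_{i=1}^s\psi_i(x_i), \tag{3}$$
with starting point $0$ and $0<h=|g|\le1/8$. The matrix $H$ is uniformly distributed, with respect to Lebesgue measure on symmetric matrices, in
$$\Omega=\{H=H^T:\ 2I\preceq H\preceq3I\}.$$
The functions $\psi_i\in C^4(\mathbb R)$ satisfy $\psi_i'(0)=0$, $\psi_i''\ge-1$ on $\mathbb R$, and
$$\psi_i''\le1,\qquad \tfrac12\le\psi_i'''\le2,\qquad|\psi_i''''|\le2\qquad\text{on }[-\tfrac14,\tfrac14]. \tag{4}$$
An example is $\psi_i(t)=t^3/6+t^4/24$. We have $\nabla^2f_H\succeq I$ everywhere and $\nabla^2f_H(x)\preceq4I$ for $|x|\le1/4$. So the minimizer $\alpha=\alpha(H)$ and the matrix $J=J(H)=\nabla^2f_H(\alpha)$ satisfy
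$$h/4\le|\alpha|\le h,\qquad I\preceq J\preceq4I. \tag{5}$$

An *algorithm* knows $g$ and the $\psi_i$. It learns about $H$ through the following operations.

**(O1) Product.** Choose $y$ and receive $Hy$.

**(O2) Factorization.** Choose any $M\in\mathbb R^{s\times s}$. The matrix $H+M$ is stored, and nothing is returned.

**(O3) Solve.** Choose a stored matrix $H+M$ and a vector $b$. Receive $u=(H+M)^{-1}b$, and hence also $Hu=b-Mu$.

**(O4) Linear stage of width $q$.** Choose $M_0,M_1\in\mathbb R^{qs\times qs}$ and $b\in\mathbb R^{qs}$. Receive the solution $U=(u_1,\dots,u_q)$ of
$$[M_1(I_q\otimes H)+M_0]\,U=b,$$
together with $Hu_1,\dots,Hu_q$.

If a system is singular, only this fact is reported. All choices, and the output $\hat x$, are Borel functions of the previous answers and of a random seed independent of $H$. All other computation is free.

The *size* of a run is the number of operations (O1)–(O3) plus the sum of the widths of its stages. An algorithm has *budget* $(m,k,r)$ if every run has at most $m$ factorizations, $k$ solves and $r$ stages.

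A function value, a gradient or a Hessian-vector product costs one product, and the higher derivatives are free. Any linear combination of Hessians or of divided difference matrices of $\nabla f_H$ is a multiple of $H$ plus a known matrix. It therefore costs at most one factorization. This covers (1) with every other quadrature rule in place of the trapezoidal rule.

A stage covers $q$ parallel solves. It also covers the application to a known vector of any matrix formula built by sums, products and inverses in which $H$ occurs $q$ times. For this, introduce an unknown for each intermediate vector and eliminate the unknowns that are not multiplied by $H$.

The Traub–Shamanskii scheme consists of $m$ cycles. The $i$-th cycle replaces $x$ by $y^{k_i}$, where
$$y^0=x,\qquad y^{j+1}=y^j-[\nabla^2f_H(x)]^{-1}\nabla f_H(y^j). \tag{6}$$
We choose the $k_i$ to attain the maximum in (2), and append $r$ Newton steps, each performed as a stage of width one. The resulting algorithm, called scheme (6) below, has budget $(m,k,r)$ and uses at most $k+r$ products.

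## 3. Convergence analysis

Standard inequalities are collected in Subsection 3.1. Subsection 3.2 develops the lemmas, and Subsection 3.3 applies them to each operation in turn.

We consider an algorithm of size at most $n\ge1$ whose stages have width at most $q$, with $q=0$ if there are none. We assume
$$s\ge C(n+q^4), \tag{7}$$
where $C$ is a sufficiently large absolute constant. In particular $s$ is large. By fixing the seed we may take the algorithm to be deterministic. We append the product $H\hat x$ as a last operation and put $N=n+1$.

### 3.1. Prerequisite

The coordinatewise product of two vectors is written $x\circ y$. Let $\xi$ be a standard Gaussian vector. For (P1) see, for example, [9].

(P1) For symmetric $A,B$ we have $\mathbb E[(\xi^TA\xi)(\xi^TB\xi)]=\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}(AB)$. An $L$-Lipschitz function of $\xi$ has variance at most $L^2$. A polynomial $W$ in $\xi$ of degree at most four satisfies $\mathbb EW^2\le C_1(\mathbb E|W|)^2$, with $C_1$ absolute.

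(P2) (Paley–Zygmund) If $W\ge0$, then $\Pr(W\ge\frac12\mathbb EW)\ge(\mathbb EW)^2/(4\,\mathbb EW^2)$.

(P3) A polynomial $\pi$ of degree at most $D$, where $D\ge1$, satisfies $\max|\pi|\le8D^2L^{-1}\int|\pi|$ on an interval of length $L$. This follows from Markov's inequality $\max|\pi'|\le2D^2L^{-1}\max|\pi|$.

(P4) Let $\varphi$ be $C^2$ on an interval. The set $\{|\varphi|\le\zeta\}$ has measure at most $2\zeta/\sigma$ if $\varphi'\ge\sigma>0$, and at most $4\sqrt{\zeta/\sigma}$ if $\varphi''\ge\sigma>0$.

### 3.2. New definitions and lemmas

**Definition 3.1.** A *history* is the list of answers received up to some time. Its *explored space* $S$ is the span of the vectors $y$, $u$ and $u_i$ that have occurred in (O1), (O3) and (O4). Thus $\dim S\le N$, and $H$ is known on $S$. We denote by $\mathcal A$ the affine space of symmetric matrices that have these known values on $S$.

**Lemma 3.2.** *For almost every history, the conditional law of $H$ has a density on $\mathcal A$ proportional to $|\pi|\,1_\Omega$, where $\pi$ is a polynomial of degree at most $\operatorname{codim}\mathcal A\le s^2$.*

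*Proof.* Initially $\pi=1$. Assume the assertion for a given history, which fixes the next operation. A factorization, or a system that is singular on all of $\mathcal A$, gives no information.

Otherwise the answer is a rational map $\Phi$, defined on the complement $\mathcal A^\circ$ of a proper algebraic subset of $\mathcal A$. Let $S'(H)$ be the new explored space. The level set of $\Phi$ through $H$ is
$$\mathcal A^\circ\cap\{H+V\Theta V^T:\ \Theta=\Theta^T\},$$
where the columns of $V$ form an orthonormal basis of $S'(H)^\perp$.

On an open set of full measure, $\dim S'(H)$ and the rank $e$ of $D\Phi$ are constant, and $e$ is the codimension of these level sets in $\mathcal A$. Near a point of this set, the constant rank theorem gives a smooth transversal $y\mapsto H(y)$, with $y$ in an open subset of $\mathbb R^e$, on which $\Phi$ is injective. Choose $V(y)$ smoothly, and define for all symmetric $\Theta$
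$$\Psi(y,\Theta)=H(y)+V(y)\Theta V(y)^T.$$
This map is injective on $\Psi^{-1}(\mathcal A^\circ)$, and its image there is a union of whole level sets. Countably many such images cover almost all of $\mathcal A$. They can be made disjoint by restricting $y$ to Borel sets.

On each piece, knowing the answer is the same as knowing $y$. By the change of variables formula, the conditional density of $\Theta$ given $y$ is proportional to
$$1_\Omega(\Psi)\,|\pi(\Psi)\det D\Psi(y,\Theta)|.$$
Only the $e$ columns of $D\Psi$ belonging to $y$ depend on $\Theta$, and they are affine in $\Theta$. So the degree rises by at most $e$, which is the rise in codimension. $\square$

**Lemma 3.3.** *Let $I\preceq J\preceq4I$. Let $S\subset S'$ have dimension at most $N$, and let $Q,Q'$ be the orthogonal projections onto $S^\perp,S'^\perp$. Let $\varepsilon=\operatorname{dist}(\alpha,S)>0$. Take $v$ uniformly on the unit sphere of $S^\perp$ and put $d=J^{-1}v$. There is an absolute $c_0>0$ such that each of the events (a), (b), (c) occurs together with*
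$$|\langle v,\alpha\rangle|\ge\varepsilon/s \tag{8}$$
*with probability at least $c_0$.*

*(a) At least $s/512$ coordinates of $d$ are $\ge1/s$, and at least $s/512$ are $\le-1/s$.*

*(b) $\operatorname{dist}(d,\,S'+\mathbb RYv)\ge\sigma/s$. Here $Y$ and $\sigma>0$ are given and satisfy $\|Q'(J^{-1}-\lambda Y)Q\|\ge\sigma$ for all real $\lambda$. One may always take $Y=0$, $\sigma=1/4$.*

*(c) $\operatorname{dist}(d\circ d,\ E+\operatorname{span}\{Y_1v,\dots,Y_{q^2}v\})\ge s^{-2}$. Here the matrices $Y_l$ and the subspace $E$, with $\dim E\le N$, are given.*

*Proof.* Write $v=z/|z|$ with $z=Q\xi$, and put $p=J^{-1}z$ and $X=Q'J^{-1}Q$. Since $\langle x,Xx\rangle\ge|x|^2/4$ on $S'^\perp$, we have $1/4\le\|X\|\le1$ and $\|X\|_F^2\ge s/32$. The covariance $\Sigma$ of $p$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge s/32$. We first prove versions of the three assertions for $z$ and $p$.

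(a) Let $T_\pm=\sum_i\min(\max(\pm p_i,0),1)$. The $i$-th term has mean at least $\sqrt{\Sigma_{ii}}/4\ge\Sigma_{ii}/4$, so $\mathbb ET_\pm\ge s/128$. Both sums are $\sqrt s$-Lipschitz in $\xi$. By (P1) and Chebyshev's inequality, both are at least $s/256$ with probability at least $1/2$. In that case, for each sign, at least $s/512$ indices have $\pm p_i\ge1/512$.

(b) Put $Y'=Q'YQ$ and
$$D=\operatorname{dist}(p,S'+\mathbb RYz)=\operatorname{dist}(X\xi,\mathbb RY'\xi).$$
If $Y'=0$, then $\|X\|\ge\sigma$ gives $\Pr(D\ge\sigma/2)\ge1/2$. Otherwise consider the quartic polynomial
$$W=|X\xi|^2|Y'\xi|^2-\langle X\xi,Y'\xi\rangle^2=D^2|Y'\xi|^2.$$
It does not change when $Y'$ is replaced by $Z=Y'-\kappa X$. Choose $\kappa$ so that $\operatorname{tr}(X^TZ)=0$. By (P1),
$$\mathbb EW\ge\|X\|_F^2\|Z\|_F^2-2\|X^TZ\|_F^2\ge\tfrac12\|X\|_F^2\|Z\|_F^2.$$
The number $\|X\|_F\|Z\|_F$ is the area of the parallelogram spanned by $X$ and $Y'$. It therefore equals $\|Y'\|_F\min_\lambda\|X-\lambda Y'\|_F$, and so $\mathbb EW\ge\frac12\sigma^2\|Y'\|_F^2$.

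The event $D<\sigma/2$ contributes at most $\frac14\sigma^2\|Y'\|_F^2\le\frac12\mathbb EW$ to this mean. The Cauchy–Schwarz inequality and (P1) now give $\Pr(D\ge\sigma/2)\ge1/(4C_1)$.

(c) Put $D(z)=\operatorname{dist}(p\circ p,\ E+\operatorname{span}_l\{Y_lz\})$. Take $\ell=\lfloor\sqrt s\rfloor$ independent copies $(z^a,p^a)$ of $(z,p)$. Let $G$ be the matrix with the $K=\binom\ell2\in[s/4,s]$ columns $p^a\circ p^b$, $a<b$.

The squared length of a column has mean $\sum_i\Sigma_{ii}^2\ge s/1024$ and second moment at most $9s^2$. For two different columns, the mean squared inner product is $\sum_{i,j}\Sigma_{ij}^4$ if their index pairs are disjoint, and $\sum_{i,j}\mathbb E(p_i^2p_j^2)\Sigma_{ij}^2$ otherwise. Both are at most $3s$. Hence
$$\mathbb E\|G^TG\|_F^2\le9Ks^2+3K^2s\le12s^3.$$

The space $E^*=E+\operatorname{span}_{l,a}\{Y_lz^a\}$ has dimension at most $e=N+q^2\ell$. The projection of $G$ onto it has squared Frobenius norm at most $\sqrt e\,\|G^TG\|_F$. By (7), $e/s$ is as small as we wish. Therefore
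$$\mathbb E\sum_{a<b}\operatorname{dist}(p^a\circ p^b,E^*)^2\ge\frac{Ks}{1024}-\sqrt{12es^3}\ge\frac{Ks}{2048}.$$

The vectors $z^\pm=(z^a\pm z^b)/\sqrt2$ have the law of $z$, and $Y_lz^\pm\in E^*$. With $p^\pm=J^{-1}z^\pm$ we have $p^a\circ p^b=\frac12(p^+\circ p^+-p^-\circ p^-)$. So each term of the sum is at most $\frac12(D(z^+)^2+D(z^-)^2)$, and $\mathbb ED^2\ge s/2048$. Also $\mathbb ED^4\le\mathbb E|p\circ p|^4\le105s^2$. By (P2), $D\ge1$ with probability at least an absolute constant.

Let $c_1>0$ be an absolute lower bound for the probabilities found in the three cases. Each of the inequalities $|\langle z,\alpha\rangle|\ge c_1\varepsilon/4$ and $|z|\le4\sqrt s/c_1$ fails with probability at most $c_1/4$. Divide by $|z|$, or by $|z|^2$ in case (c). Since $s$ is large, the lemma follows with $c_0=c_1/2$. $\square$

From now on fix $\eta\in(0,1)$ and put
$$\beta=(\eta/s)^8,\qquad\mu=\frac{\eta}{4s^2},\qquad\Omega_0=\{(2+\mu)I\preceq H\preceq(3-\mu)I\}.$$
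The set $\Omega_0$ is a copy of $\Omega$ scaled by $1-2\mu$, so
$$\Pr(H\notin\Omega_0)\le2\mu s^2=\eta/2. \tag{9}$$
For a unit vector $v\perp S$ write $H_t=H+tvv^T$. If $H\in\mathcal A\cap\Omega_0$ and $|t|\le\beta$, then $H_t\in\mathcal A\cap\Omega$.

**Definition 3.4.** Given a history, a Borel set $B\subset\mathcal A\cap\Omega_0$ is *thin* if there is $\delta\in(0,\beta]$ with the following property. For every $H\in B$, the inequality
$$\operatorname{meas}\{t\in[-\delta,\delta]:\ H_t\in B\}\le\beta\delta \tag{10}$$
holds for a set of unit vectors $v\perp S$ of probability at least $c_0$.

**Lemma 3.5.** *For almost every history, each thin set has conditional probability at most $\eta/(2s)$.*

*Proof.* Fix $v$ and let $B_v$ be the set of $H\in B$ satisfying (10). A line in $\mathcal A$ with direction $vv^T$ that meets $B_v$ intersects $\Omega$ in an interval of length between $2\mu$ and $1$. Cut this interval into at most $2/\delta$ pieces of length at most $\delta$. By (10), each piece meets $B_v$ in measure at most $\beta\delta$. So the whole line meets $B_v$ in measure at most $2\beta$.

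By Lemma 3.2 and (P3), the conditional density on almost every such line is at most $4s^4/\mu$. Thus $\Pr(B_v)\le8\beta s^4/\mu=32\eta^7/s^2$. Averaging over $v$ gives $c_0\Pr(B)\le32\eta^7/s^2$, which suffices because $s$ is large. $\square$

**Lemma 3.6.** *Let $H\in\Omega_0$ and $\varepsilon=\operatorname{dist}(\alpha,S)>0$. Let $v\perp S$ be a unit vector satisfying (8), and put $d=J^{-1}v$. Define the curve $\gamma$ by $\nabla f_H(\gamma(a))=av$. Then*
$$\gamma(0)=\alpha,\qquad\gamma'(0)=d,\qquad\gamma''(0)=-J^{-1}\operatorname{diag}(\psi_i'''(\alpha_i))\,(d\circ d),$$
*and $|\gamma''|\le2$, $|\gamma'''|\le14$ on $[-h,h]$. For $|t|\le\beta$ we have $\alpha(H_t)=\gamma(a(t))$, where*
$$|a(t)|\le2|t|\varepsilon\le|t|,\qquad|a'(t)|\ge\frac{\varepsilon}{2s}. \tag{11}$$
*Moreover, for such $t$ and every subspace $S_*\subset S$,*
$$\operatorname{dist}(\alpha(H_t),S_*)\le2\operatorname{dist}(\alpha,S_*). \tag{12}$$

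*Proof.* By strong convexity $\gamma$ is well defined and $1$-Lipschitz, so $|\gamma|\le1/4$ on $[-h,h]$. Put $A=\nabla^2f_H(\gamma)$. Differentiating three times gives
$$A\gamma'=v,\qquad A\gamma''=-\psi'''(\gamma)\circ\gamma'\circ\gamma',$$
$$A\gamma'''=-3\psi'''(\gamma)\circ\gamma'\circ\gamma''-\psi''''(\gamma)\circ\gamma'\circ\gamma'\circ\gamma',$$
where $\psi$ acts coordinatewise. With (4), this proves the assertions on $\gamma$.

The equation $\nabla f_{H_t}(\alpha(H_t))=0$ says that $\alpha(H_t)=\gamma(a(t))$, where $a(t)=-t\omega_t$ and $\omega_t=\langle v,\alpha(H_t)\rangle$. Then $|\omega_t-\omega_0|\le|t||\omega_t|$, so $\frac45|\omega_0|\le|\omega_t|\le\frac43|\omega_0|$. Also
$$a'(t)\,\big(1+t\langle v,\gamma'(a(t))\rangle\big)=-\omega_t.$$
Since $\varepsilon/s\le|\omega_0|\le\varepsilon\le1/8$, we obtain (11). Finally $|\alpha(H_t)-\alpha|\le\varepsilon\le\operatorname{dist}(\alpha,S_*)$, which gives (12). $\square$

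By (11), a set of values of $a$ of measure $L$ corresponds to a set of values of $t$ of measure at most $2sL/\varepsilon$.

### 3.3. Maximal order of the algorithms

Let $S_j$ be the explored space after the $j$-th operation, and put $\varepsilon_j=\operatorname{dist}(\alpha,S_j)$. Then $\varepsilon_0=|\alpha|$. The last $\varepsilon_j$ is at most $|\hat x-\alpha|$, because of the appended product.

Fix a history before the $j$-th operation, and write $S=S_{j-1}$ and $\varepsilon=\varepsilon_{j-1}$. All distances are regarded as functions of $H\in\mathcal A$. For each type of operation we define a set $B\subset\mathcal A\cap\Omega_0$ of exceptional matrices and show that it is thin. In each case $\varepsilon>0$ on $B$. We fix $H\in B$ and take $v$ from the appropriate event of Lemma 3.3.

**Products.** Here $S'=S+\mathbb Ry$ does not depend on $H$. Let
$$B=\{H:\ \operatorname{dist}(\alpha,S')<\beta^3\varepsilon\},\qquad\delta=\beta.$$
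Lemma 3.3(b) with $Y=0$ gives a unit vector $w\perp S'$ such that $\varphi(a)=\langle w,\gamma(a)\rangle$ has $\varphi'(0)\ge1/(4s)$. Hence $\varphi'\ge1/(8s)$ for $|a|\le2\delta\varepsilon$.

If $|t|\le\delta$ and $H_t\in B$, then $|\varphi(a(t))|\le2\beta^3\varepsilon$ by (12). By (P4) and (11), these $t$ have measure at most $64s^2\beta^3\le\beta\delta$. So $B$ is thin.

**Factorizations.** We show that the stored inverse is far from $J^{-1}$, even after rescaling and correction by a matrix of low rank. For invertible $H+M$ put
$$\Delta_M(H)=\inf\{\|J^{-1}-\lambda(H+M)^{-1}-R\|:\ \lambda\in\mathbb R,\ \operatorname{rank}R\le2N\},$$
and let
$$B=\{H:\ H+M\text{ is invertible},\ \Delta_M(H)<\beta^3\varepsilon\},\qquad\delta=\beta.$$
Take $v$ as in Lemma 3.3(a). Suppose that $|t|\le\delta$ and $H_t\in B$, and write $a=a(t)$. Then
$$J(H_t)-J(H)=tvv^T+D,\qquad D=\operatorname{diag}\big(\psi_i''(\gamma_i(a))-\psi_i''(\gamma_i(0))\big).$$
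Between $0$ and $a$ we have $|\gamma'-d|\le2\delta\le1/(2s)$. Since $\psi_i'''\ge1/2$, the matrix $D$ has at least $s/512$ diagonal entries $\ge|a|/(4s)$, and at least $s/512$ diagonal entries $\le-|a|/(4s)$.

The inverses of $H+M$ and $H_t+M$ differ by a matrix of rank at most one. So each of $J(H)^{-1}$ and $J(H_t)^{-1}$ is the sum of a multiple of $(H+M)^{-1}$, a matrix of rank at most $2N+1$, and a matrix of norm at most $2\beta^3\varepsilon$. Name the two Hessians $J_1,J_2$ so that the multiple for $J_1$ is $\nu$ times the multiple for $J_2$, with $|\nu|\le1$. Then
$$J_2-\nu J_1=J_1(J_1^{-1}-\nu J_2^{-1})J_2=R+R',$$
where $\operatorname{rank}R\le4N+2$ and $\|R'\|\le64\beta^3\varepsilon$.

On the other hand, $J_2-\nu J_1\succeq J_2-J_1=\pm(tvv^T+D)$. As $s/512>4N+3$, there is a unit vector $x\in v^\perp\cap\ker R$ supported on the coordinates where $\pm D_{ii}\ge|a|/(4s)$. Evaluating the quadratic form at $x$ gives $|a|/(4s)\le64\beta^3\varepsilon$. By (11), $|t|\le512s^2\beta^3\le\beta\delta/2$. So $B$ is thin.

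**Solves.** Suppose that the matrix $H+M$ was stored by the $i$-th operation, and put $\sigma=\beta^3\varepsilon_i\ge\beta^3\varepsilon$. With $u=(H+M)^{-1}b$ and $S'=S+\mathbb Ru$, let
$$B=\{H:\ H+M\text{ is invertible},\ \Delta_M(H)\ge\sigma,\ \operatorname{dist}(\alpha,S')<\beta^6\sigma\varepsilon\},\qquad\delta=\beta^4.$$
Put $Y=(H+M)^{-1}$. The matrices $J^{-1}-\lambda Y$ and $Q'(J^{-1}-\lambda Y)Q$ differ by a matrix of rank at most $2N$. Since $\Delta_M(H)\ge\sigma$, Lemma 3.3(b) applies. It gives a unit vector $w\perp S'+\mathbb RYv$ such that $\varphi=\langle w,\gamma\rangle$ has $\varphi'(0)\ge\sigma/s$. For $|a|\le2\delta\varepsilon$ we have $2|a|\le4\beta\sigma$, and therefore $\varphi'(a)\ge\sigma/(2s)$.

If $|t|\le\delta$ and $H_t\in B$, the solution $u_t$ of the perturbed system satisfies
$$u_t=u-t\langle v,u_t\rangle Yv.$$
Hence $w\perp S+\mathbb Ru_t$, and (12) gives $|\varphi(a(t))|\le4\beta^6\sigma\varepsilon$. By (P4) and (11), these $t$ have measure at most $32s^2\beta^6\le\beta\delta$. So $B$ is thin.

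**Linear stages.** Let the width be $q'\le q$. Put $A=M_1(I_{q'}\otimes H)+M_0$ and $S'=S+\operatorname{span}\{u_1,\dots,u_{q'}\}$. Let
$$B=\{H:\ A\text{ is invertible},\ \operatorname{dist}(\alpha,S')<\beta^5\varepsilon^2\},\qquad\delta=\beta.$$
For $H_t\in B$, the solution of the perturbed system satisfies
$$U_t=U-tA^{-1}M_1(I_{q'}\otimes vv^T)U_t.$$
Let $Y_l$ run through the $s\times s$ blocks of $A^{-1}M_1$, of which there are at most $q^2$. Then all blocks of $U_t$ lie in the space $E_v=S'+\operatorname{span}_l\{Y_lv\}$, which does not depend on $t$.

By Lemma 3.6, $\gamma''(0)=-T(d\circ d)$, where $T$ does not depend on $v$ and $\|T^{-1}\|\le8$. Apply Lemma 3.3(c) to the space $T^{-1}S'$ and the matrices $T^{-1}Y_l$. This gives a unit vector $w\perp E_v$ such that $\varphi=\langle w,\gamma\rangle$ has $\varphi''(0)\ge1/(8s^2)$. Hence $\varphi''\ge1/(16s^2)$ for $|a|\le2\delta\varepsilon$.

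If $|t|\le\delta$ and $H_t\in B$, then $|\varphi(a(t))|\le4\beta^5\varepsilon^2$ by (12). By (P4) and (11), these $t$ have measure at most $64s^2\beta^{5/2}\le\beta\delta$. So $B$ is thin.

**Combining the operations.** There are at most $N\le s$ operations. By (9) and Lemma 3.5, with probability at least $1-\eta$ the matrix $H$ lies in $\Omega_0$ and avoids all the sets $B$ met during its run. Put $\theta=\beta^9=(\eta/s)^{72}$. On this event,
$$\varepsilon_j\ge\begin{cases}\theta\,\varepsilon_{j-1}&\text{for a product or a factorization},\\ \theta\,\varepsilon_i\varepsilon_{j-1}&\text{for a solve with the matrix stored by operation }i,\\ \theta\,\varepsilon_{j-1}^2&\text{for a stage}.\end{cases}$$
A singular system leaves $S$ unchanged, so these bounds hold for it too.

Define $p_0=1$, and in the three cases put $p_j=p_{j-1}$, $p_j=p_{j-1}+p_i$ and $p_j=2p_{j-1}$ respectively. Induction gives
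$$\varepsilon_j\ge(\theta^j\varepsilon_0)^{p_j}.$$

Divide the run at its factorizations. In a part that begins with a factorization at exponent $p$, each solve adds at most $p$ and each stage doubles the exponent. If this part has $k'$ solves and $r'$ stages, it multiplies the exponent by at most $2^{r'}(k'+1)$. There are no solves before the first factorization. So the final exponent is at most $2^rP(m,k)$, where $P(0,k)=1$. Together with $\varepsilon_0\ge h/4$, this gives the lower bound.

**Attainment.** The estimate for (6) is classical [12, 13]. The Hessian is $2$-Lipschitz for $|x|\le1/4$, and
$$y^{j+1}-\alpha=[\nabla^2f_H(x)]^{-1}\int_0^1\big[\nabla^2f_H(x)-\nabla^2f_H(\alpha+t(y^j-\alpha))\big](y^j-\alpha)\,dt.$$
If $|y^j-\alpha|\le|x-\alpha|\le h$, it follows that $|y^{j+1}-\alpha|\le3|x-\alpha||y^j-\alpha|$. Hence each cycle gives $3|y^{k_i}-\alpha|\le(3|x-\alpha|)^{k_i+1}$, and a Newton step is the case $k_i=1$.

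We have proved the main result.

**Theorem 3.7.** *There is an absolute constant $C$ with the following property. Consider problem (3) under the assumptions of Section 2, and let $P=2^rP(m,k)$.*

*(i) Let a possibly randomized algorithm have budget $(m,k,r)$, size at most $n\ge1$, and stages of width at most $q$. If $s\ge C(n+q^4)$ and $0<\eta<1$, then with probability at least $1-\eta$,*
$$|\hat x-\alpha|\ge\Big(\tfrac14(\eta/s)^{72(n+1)}\,h\Big)^{P}.$$

*(ii) Scheme (6) has budget $(m,k,r)$, size at most $m+2k+2r$, and stages of width one. For every $s$ and every $H\in\Omega$ it satisfies $|\hat x-\alpha|\le\frac13(3h)^P$.*

Some condition on the dimension is necessary, because $s$ products determine $H$ and hence $\alpha$. When there are no stages, the condition $s\ge Cn$ is therefore best possible up to the constant.

## 4. Comparative results

The order of an iteration is usually measured on a fixed function, as the starting point tends to the minimizer. The same bound holds in this sense, for almost every member of a family of strongly convex quartics.

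**Corollary 4.1.** *Let $\psi(t)=t^3/6+t^4/24$ and*
$$F_{H,c}(x)=\langle c,x\rangle+\tfrac12\langle Hx,x\rangle+\sum_i\psi(x_i).$$
*Let $x\mapsto x^+$ be a deterministic iteration that knows $\psi$, $c$ and $x$, has Borel rules, and reaches $H$ only through (O1)–(O4). Suppose that one step has budget $(m,k,r)$, size at most $n$ and widths at most $q$, and that $s\ge C(n+1+q^4)$. Then for almost every $(H,c)$ with $H\in\Omega$ and $|c|\le1/8$, the minimizer $\alpha$ of $F_{H,c}$ satisfies*
$$\limsup_{x\to\alpha}\frac{|x^+-\alpha|}{|x-\alpha|^{P}}>0,\qquad P=2^rP(m,k).$$

*Proof.* Fix a unit vector $e$ and $0<h\le1/8$. Given $(H,c)$, start from the point $x$ with $\nabla F_{H,c}(x)=he$. Then $0<|x-\alpha|\le h$ and $|x|\le1/4$. For fixed $H$, the map $c\mapsto x$ is injective, and its Jacobian has modulus at least $4^{-s}$.

Now fix $x$ with $|x|\le1/4$ and let $H$ vary, with $c=he-Hx-\psi'(x)$. Up to a constant, $y\mapsto F_{H,c}(x+y)$ has the form (3), with $g=he$ and $\psi_i(t)=\psi(x_i+t)-\psi'(x_i)t$. These functions satisfy the assumptions of Section 2, and one extra product supplies $c$.

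By Theorem 3.7, Fubini's theorem and the change of variables above, the pairs $(H,c)$ with $|x^+-\alpha|<c_\eta h^P$ form a set of measure at most $C_s\eta$. Here $c_\eta>0$ does not depend on $h$, and $C_s$ depends only on $s$.

Let $h\to0$ along a sequence. A pair for which the upper limit is zero belongs to all but finitely many of these sets. By Fatou's lemma, such pairs lie in a set of measure at most $C_s\eta$. Since $\eta$ is arbitrary, the proof is complete. $\square$

Theorem 3.7 also applies to a whole computation, with any amount of memory between the iterations.

**Corollary 4.2.** *Let $0<\tau<h$. Under the assumptions of Theorem 3.7(i), an algorithm that achieves $|\hat x-\alpha|\le\tau$ with probability greater than $1/2$ has*
$$k+r\ge\log_2\frac{\log(1/\tau)}{\log(4/h)+72(n+1)\log(2s)}.$$
*Newton's method needs at most $\big\lceil\log_2\frac{\log(1/\tau)}{\log(1/(3h))}\big\rceil$ solves. In particular, if $h\le(2s)^{-72(n+1)}/36$, the algorithm saves at most one linear system over Newton's method.*

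*Proof.* Take $\eta=1/2$ and use $P\le2^{k+r}$. The bound for Newton's method is Theorem 3.7(ii) with $m=k$ and $r=0$. Under the last condition, the first denominator is at most twice the second. $\square$

We compare some schemes in the setting of Corollary 4.1.

* Scheme (1) and Halley's method use two factorizations and two solves, and have order three. No choice of nodes, weights or further derivatives raises the order above $P(2,2)=4$. Jarratt's method and two Newton steps attain this value.
* With one factorization and two solves the limit is $P(1,2)=3$. In one variable, Ostrowski's method reaches order four from two such steps by a scalar weight. No scalar weights computed from the gradients can reproduce this in high dimension.
* Suppose that a factorization costs $A>0$ and a solve costs $B>0$. For an iteration without stages, the logarithm of the order per unit cost is at most $\max_{j\ge1}\log(j+1)/(A+Bj)$. The Traub–Shamanskii scheme with the best cycle length attains it.

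Table 1 lists small values of $P(m,k)$. Table 2 recounts the experiments of [5] in linear systems.

## 5. Conclusion

For algorithms that use the Hessian through products and solves, the maximal order in high dimension is $P(m,k)$, and Newton's method with frozen Hessians attains it. Averaged Hessians, higher derivatives, memory and randomization can save evaluations or improve constants, but they cannot raise this order.

The theorem concerns the operations (O1)–(O4). It is not a lower bound for unrestricted arithmetic on the entries of the Hessian, and it does not count a nonlinear subproblem, such as a trust region problem, as one solve. The exponent $72$ has not been optimized. We do not know whether the term $q^4$ in the dimension condition can be replaced by $q$.

## 6. Appendix

TABLE 1. The maximal order $P(m,k)$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
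| $m=1$ | 2 | 3 | 4 | 5 | 6 | 7 |
| $m=2$ | 2 | 4 | 6 | 9 | 12 | 16 |
| $m=3$ | 2 | 4 | 8 | 12 | 18 | 27 |
| $m=4$ | 2 | 4 | 8 | 16 | 24 | 36 |

TABLE 2. Linear systems solved in the ten tests of [5], computed from the iteration counts reported there. These two-variable tests only illustrate the question and are outside the range of Theorem 3.7.

| Test | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Newton's method | 22 | 6 | 33 | 6 | 5 | 45 | 5 | 4 | 2 | 7 |
| Scheme (1) | 30 | 8 | 46 | 10 | 8 | 74 | 8 | 6 | 4 | 10 |
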